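# Margin Based Feature Selection - The Price of a Wrong Label

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin criterion behind the *G-flip* and *Simba* algorithms has no penalty term, so it decides by itself how many features to keep. We ask how many that is. For uniformly distributed features and a target that depends on a few of them, we determine the size of the best feature set within a logarithmic budget, up to a factor $1+o(1)$, for any $o(m)$ wrong labels among $m$ examples. With no wrong labels the criterion selects exactly the relevant features. With a single wrong label it selects about $2\sqrt{\ln m/\ln\ln m}$ irrelevant ones, and with a small noise rate $\epsilon$ about $2\ln m/\ln\ln(1/\epsilon)$. The constants do not depend on the target. Consequently, one wrong label destroys the polynomial learning rate of the resulting nearest neighbor classifier. We also show that under any fixed noise rate *Simba* asymptotically gives all the features the same weight, however long it runs.

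## 1. Introduction

A feature selection method has to decide both which features to keep and how many. Most filter methods leave the second decision to the user. Gilad-Bachrach, Navot and Tishby (2004) proposed an evaluation function that makes both decisions. It rewards a feature set when sample points are far from their nearest neighbor with the other label and close to their nearest neighbor with the same label. They introduced two algorithms for maximizing it, *G-flip* and *Simba*, and related it to *Relief* (Kira & Rendell, 1992). They also proved that the 1-Nearest Neighbor rule (1-NN) generalizes well if the selected set is small and has a large margin. Their bound is exponential in the size of the set, and it leaves open whether maximizing the margin produces a small set.

Scores of this kind are known to be sensitive to noise. This motivated the use of several neighbors (Kononenko, 1994) and the down-weighting of outliers (Sun, 2007). Two other known facts suggest what may go wrong. Label noise makes the mistakes of an interpolating classifier asymptotically dense (Belkin et al., 2018), and extra coordinates can restore a margin to non-separable data (Freund & Schapire, 1999). A margin criterion may therefore *prefer* irrelevant features, because they push the mislabeled points away from the others. To our knowledge the size of the set that maximizes this criterion has not been analyzed, with or without noise.

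In this paper we show that this size obeys a sharp law. To first order it depends only on the sample size and on the number of wrong labels. The criterion is exactly consistent on clean data, but one wrong label makes it inconsistent, and the number of irrelevant features it selects then grows with the sample.

Section 2 recalls the criterion and describes the data model. Section 3 treats the two algorithms when the number of features is fixed. Section 4 contains the main result and its consequence for generalization, and section 5 illustrates them on the *xor* problem. Open questions are listed in section 6. All proofs are in appendix A.

## 2. Margins

### 2.1. The Evaluation Function

Let $x_1,\dots,x_m\in[0,1]^N$ carry labels in $\{\pm1\}$. For a weight vector $w$ put $\|z\|_w^2=\sum_a w_a^2z_a^2$. A feature set $F$ is identified with its indicator vector, and $x_F$ denotes the projection of $x$ on $F$.

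**Definition 1** (Gilad-Bachrach et al., 2004) *Let $H_i$ be the $\|\cdot\|_w$-distance from $x_i$ to its nearest hit, the closest other point with the same label. Let $M_i$ be the distance to its nearest miss, the closest point with the other label. The evaluation function is*
$$e(w)=\frac12\sum_{i=1}^m (M_i-H_i).$$

If a neighbor does not exist, its distance is taken to be the diameter of the cube. Note that $e(\emptyset)=0$.

### 2.2. Targets and Wrong Labels

The relevant features are $R=\{1,\dots,k\}$. A target is a pair of nonempty closed sets $\Omega_+,\Omega_-$ that cover $[0,1]^k$. The true class of $x$ is $y$ when $x_R\in\Omega_y$. The *depth* of $x$ is its distance to the other class,
$$\psi(x)=\max_y\operatorname{dist}(x_R,\Omega_y).$$

**Definition 2** *A target is regular if, for some $\kappa\in(0,1]$ and uniformly distributed $x$:*

- *(A1) $\operatorname{vol}(\Omega_y\cap B(z,r))\ge\kappa r^k$ for all $y$, $z\in\Omega_y$ and $r\le1$;*
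- *(A2) $\Pr[\psi(x)\le r]\le r/\kappa$ for all $r>0$;*
- *(A3) the class is not almost surely a function of a proper subset of $R$.*

Halfspaces, decision trees and parities of thresholds are regular on the features they depend on.

Except in section 3.2, we fix a regular target and draw the points independently and uniformly from $[0,1]^N$. We then flip the labels of $K=o(m)$ points, whose indices are chosen independently of the sample. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$.

## 3. Algorithms

In this section $N$ is fixed.

### 3.1. Greedy Feature Flip (G-flip)

*G-flip* adds or removes one feature at a time, and stops at a local maximum of $e(F)$. When $K=0$, the set $R$ is w.h.p. the unique global maximum (theorem 3 below). One wrong label changes this completely.

**Theorem 1** *Let $N>k$ be fixed and $1\le K=o(m)$. Then w.h.p. $e(F)<e(F')$ whenever $F\subsetneq F'$ and $R\subseteq F'$. If $K\to\infty$, then w.h.p. there is also no $\lambda$ for which $R$ maximizes $e(F)-\lambda|F|$.*

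Thus the global maximum is the set of all features, and *G-flip* either loses a relevant feature or discards nothing. When $K\to\infty$, a linear sparsity penalty cannot repair this, even if it is tuned with hindsight.

### 3.2. Simba

*Simba* starts from $w=(1,\dots,1)$. In each step it draws $x$ uniformly from the sample, finds its nearest hit $x'$ and nearest miss $x''$ under the current weights, and adds to $w$ the vector
$$\Delta_a=\frac{w_a}{2}\left(\frac{(x_a-x''_a)^2}{\|x-x''\|_w}-\frac{(x_a-x'_a)^2}{\|x-x'\|_w}\right).$$
After $T$ steps it outputs $\hat w_a(T)=w_a^2/\max_{a'}w_{a'}^2$.

The next result needs neither uniform nor independent features.

**Theorem 2** *Let $N\ge2$ be fixed. Let the labeled examples be i.i.d. with joint densities $p_+,p_-$ on $[0,1]^N$. Assume these are almost everywhere continuous, bounded, bounded away from zero, and not almost everywhere equal. Then for each positive $w$, in probability,*
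$$m^{1/N-1}e(w)\to A\,(w_1\cdots w_N)^{1/N},$$
*where $A>0$ does not depend on $w$. Moreover, in probability,*
$$\sup_{T\ge0}\ \max_a|\hat w_a(T)-1|\to0 .$$

The assumptions hold for any regular target with independent flips at a fixed rate $\epsilon\in(0,1/2)$. The limit is symmetric in the weights, so it carries no information about which features are relevant. Any fixed threshold below one eventually keeps every feature. The theorem does not address the ranking induced by the vanishing differences between the weights.

### 3.3. Comparison to Other Criteria

Large sample results are known for several other nonparametric criteria. Some kernel objectives remove irrelevant features without a penalty (Jordan et al., 2021). Maximizing the Hilbert-Schmidt independence criterion may miss relevant features (Liu & Ruan, 2024). The nearest neighbor method of Azadkia and Chatterjee (2021) finds a sufficient set under suitable conditions. For the margin criterion, the ability to remove irrelevant features hinges on a single label, and we can count how many it admits.

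## 4. Theoretical Analysis

We now let $N$ grow, at most polynomially in $m$. Let $\hat F$ be any maximizer of $e(F)$ subject to
$$|F|\le b:=\lfloor(\ln m)/40\rfloor .$$
The constant 40 is not optimized, and for $N\le b$ there is no constraint. The generalization bound of Gilad-Bachrach et al. also requires $|F|=O(\ln m)$.

**Definition 3** *For $1\le K=o(m)$ let*
$$\Lambda=\ln\min\Big\{\ln K+\sqrt{\ln m},\ \ln\frac mK\Big\},\qquad d^*=\frac{\ln K+\sqrt{\ln^2K+2\Lambda\ln m}}{\Lambda}.$$

Since $\Lambda\to\infty$ and $\Lambda\le\ln\ln m$, we have $d^*\to\infty$ and $d^*=o(\ln m)$. We can now state the main theorem.

**Theorem 3** *Fix a regular target and let $N\le m^{O(1)}$.*

1. *If $K=0$, then w.h.p. $\hat F=R$.*
2. *If $1\le K=o(m)$ and $N\ge2d^*$, then $|\hat F|/d^*\to1$ in probability.*
3. *If in part 2 also $K\le m^{1-\gamma}$ for a fixed $\gamma>0$, then w.h.p. $\hat F\supseteq R$.*

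The law comes from a balance between two costs. With $d$ features, the nearest hit is at distance of order $\sqrt d\,m^{-1/d}$, which grows with $d$. The fraction of points that have a mislabeled point nearby is roughly $Kd^{-d/2}$, which falls with $d$. For $K\le m^{1-\gamma}$, equating the two gives $d^*$ to first order. For larger $K$ they cannot both be made small, and this is the source of the term $\ln(m/K)$.

The extra features harm the classifier. Let $\operatorname{er}(F)$ be the probability, given the sample, that 1-NN on the features $F$ gets the true class of a new point wrong.

**Theorem 4** *We have $\mathbb E\operatorname{er}(R)=O(m^{-1/k}+K/m)$. However, under the assumptions of part 2 of theorem 3, w.h.p.*
$$\operatorname{er}(\hat F)\ge m^{-(1+o(1))/d^*}.$$

The size budget cannot be dropped from theorem 3, even for clean data.

**Proposition 1** *Let $K=0$, $\operatorname{vol}(\Omega_+)>1/2$ and $N/\ln m\to\infty$. There is a constant $c>0$ such that w.h.p. every unconstrained maximizer of $e(F)$ has at least $cN$ features.*

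## 5. The Xor Problem

Gilad-Bachrach et al. tested their criterion on a *xor* of three features. For this target, with uniform features and $\ln m\le N\le m^{O(1)}$, theorems 3 and 4 give the following picture.

| Wrong labels | Size of $\hat F$ | $\operatorname{er}(\hat F)$ | $\mathbb E\operatorname{er}(R)$ |
|---|---|---|---|
| $0$ | exactly $3$ | $=\operatorname{er}(R)$ | $O(m^{-1/3})$ |
| $1$ | $\sim2\sqrt{\frac{\ln m}{\ln\ln m}}$ | $\ge e^{-(\frac12+o(1))\sqrt{\ln m\ln\ln m}}$ | $O(m^{-1/3})$ |
| $m^\beta$, $0<\beta<1$ | $\sim\frac{2\beta\ln m}{\ln\ln m}$ | $\ge(\ln m)^{-\frac1{2\beta}-o(1)}$ | $O(m^{-1/3}+m^{\beta-1})$ |
| $\epsilon m$ | $\sim\frac{2\ln m}{\ln\ln(1/\epsilon)}$ | $\ge(\ln\frac1\epsilon)^{-\frac12-o(1)}$ | $O(\epsilon)$ |

In the last row $\epsilon\to0$ and $\epsilon=m^{-o(1)}$. Since $\epsilon$ may decrease arbitrarily slowly, the row also describes the iterated limit in which first $m\to\infty$ and then $\epsilon\to0$. In that limit, selection by margin raises the error of 1-NN from $O(\epsilon)$ to at least about $1/\sqrt{\ln(1/\epsilon)}$.

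These are asymptotic statements. They involve iterated logarithms and should not be read as numerical predictions for small samples.

## 6. Summary and Further Research Directions

We have determined how many features the margin criterion selects. On clean data the nearest hit term is a sufficient penalty on irrelevant features. Once a label is wrong, the nearest miss term rewards them, and the balance is reached at $d^*$ features.

Several questions remain. Theorem 3 concerns the global maximizer, and the path of *G-flip* for growing $N$ is not analyzed here. We also do not know the exact coefficient of $\ln m$ at a fixed noise rate. Finally, it would be useful to find a parameter free variant of the criterion that stays exactly consistent under noise. Scale invariant functions of $M_i$ and $H_i$ are natural candidates, since they gain nothing from inflating all distances.

## A. Complementary Proofs

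Throughout, $m$ is large, $L=\ln m$ and $h_d=\sqrt d\,m^{-1/d}$. Note that $h_d$ increases with $d$. For a set $F$ we write
$$I=F\cap R,\qquad J=F\setminus R,\qquad d=|F|,\qquad j=|J|.$$
A bar denotes an average over the sample, so $2e(F)/m=\bar M-\bar H$. The positive constants $c,C$ may change from line to line, but do not depend on $m$ or $F$.

There are $e^{O(L^2)}$ sets of size at most $b$. Hence an event that fails with probability $e^{-cL^3}$ for each set holds w.h.p. for all of them together. We use this union bound without further comment.

### A.1. Tools

For $x\in[0,1]^n$ and $u\in[0,1]$, let $\rho_x(u)$ be the smallest $r$ for which $B(x,r)\cap[0,1]^n$ has volume $u^n$.

**Lemma 1** *We have $\sqrt n\,u/5\le\rho_x(u)\le\sqrt n\,u$. For $u\le u'$,*
$$\rho_x(u')-\rho_x(u)\ge\sqrt n\,(u'-u)/5 .$$
*If also $u'\le1/2$, then $\rho_x(u')-\rho_x(u)\le2\sqrt n\,(u'-u)$.*

**Proof:** By the Brunn-Minkowski inequality, $r\mapsto\operatorname{vol}(B(x,r)\cap[0,1]^n)^{1/n}$ is concave. Its inverse $\rho_x$ is therefore convex, with $\rho_x(0)=0$ and $\rho_x(1)\le\sqrt n$. This gives both upper bounds. The unit ball has volume at most $(2\pi e/n)^{n/2}\le(5/\sqrt n)^n$, so $\rho_x(u)\ge\sqrt n\,u/5$. By convexity every chord has slope at least $\sqrt n/5$. □

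We use the inequality of McDiarmid (1989): if each of $m$ independent arguments can change $Z$ by at most $\beta$, then $\Pr[|Z-\mathbb EZ|>t]\le2e^{-2t^2/(m\beta^2)}$.

Put $r_d=\sqrt d\,m^{-4/(5d)}$. For $1\le d\le b$, lemma 1 shows that an $F$-ball of radius $r_d$ centered in the cube has probability between $m^{-4/5}$ and $5^dm^{-4/5}\le m^{-3/4}$.

**Lemma 2** *Let $1\le d\le b$. Suppose $|z_i|\le L$, and $z_i$ is determined by the sample points within $F$-distance $r_d$ of $x_i$, together with their indices. Then*
$$\Pr\big[|\bar z-\mathbb E\bar z|>m^{-1/8}\big]\le e^{-m^{1/5}}.$$

**Proof:** Let $\Gamma$ be the set of samples in which each point has at most $3m^{1/4}$ points within distance $r_d$. By the Chernoff bound, $\Pr[\Gamma^c]\le me^{-cm^{1/4}}$. If two samples in $\Gamma$ differ in $t$ points, then at most $7tm^{1/4}$ of the $z_i$ differ. So on $\Gamma$, the average $\bar z$ is $14Lm^{-3/4}$-Lipschitz in the Hamming distance.

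Extend it to all samples with the same constant (McShane, 1934), truncate to $[-L,L]$, and apply McDiarmid's inequality. The extension changes the mean by at most $2L\Pr[\Gamma^c]$. □

We need two more observations. Let $\psi_I(x)\le\psi(x)$ be the distance from $x$ to the other class, measured in the coordinates $I$. Let $\rho_i$ be the radius function of $x_i$ in the coordinates $J$, with $\rho_i=0$ if $j=0$. Fix $s,u\in(0,1]$ with $\kappa s^ku^j\ge L^3/m$. Then, except with probability $2me^{-L^3/2}$, every unflipped point satisfies
$$M_i^2\le(\psi_I(x_i)+s)^2+\rho_i(u)^2,\qquad H_i^2\le s^2+\rho_i(u)^2. \tag{1}$$
To see this, take a point $z$ of the other class that attains $\psi_I(x_i)$. Consider the points of that class within $R$-distance $s$ of $z$ and within $J$-distance $\rho_i(u)$ of $x_i$. By (A1) they form a set of probability at least $L^3/m$. There are at least $m/2$ other unflipped points, so they all miss this set with probability at most $e^{-L^3/2}$. For $H_i$, take $z=(x_i)_R$ and the class of $x_i$.

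Next, consider an $F$-ball of probability $v$ around $x_i$, and let $v_y$ be the probability of its part in class $y$. At least $K-1$ of the other points are flipped, and at least $K-1$ are not. So the label $y$ is absent among the other points in the ball with probability at most $(1-v_y)^{K-1}(1-v_{-y})^{K-1}$. Hence, for $K\ge1$,
$$\Pr[\text{some label is absent from the ball}]\le2e^{-(K-1)v}. \tag{2}$$

### A.2. Few Wrong Labels

Here $K\le m^{1-\gamma}$ for a fixed $\gamma\in(0,1)$. Maximizing $e$ is the same as minimizing the deficit
$$D(F)=\bar\psi-\bar M+\bar H.$$
Put $\alpha=1/\ln L$ and $q_d=\lceil\sqrt d/\alpha\rceil^d$.

**Lemma 3** *W.h.p. the following hold for all $F$ with $|F|\le b$.*

- *(i) If $F\not\supseteq R$, then $D(F)\ge c$.*
- *(ii) If $F\supsetneq R$, then $D(F)\ge c\min(1,h_d)-KL/m$.*
- *(iii) If $F\supseteq R$ and $K\ge1$, then $D(F)\ge c\,\alpha\min\big(1,K/(q_dL^3)\big)-m^{-c}$.*

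**Proof:** The flipped points contribute at least $-KL/m$ to $\bar\psi-\bar M$. Let $h=h_{k+j}$, and let $h_0$ be a small constant chosen below.

*Step 1: if $j\ge1$ and $h>h_0$, then $D(F)\ge c$.* In this case $j\ge L/\ln L$. Put
$$s=1/L,\qquad u_+=(L^{k+4}/m)^{1/j},\qquad u_-=(mL)^{-1/j}.$$
By lemma 1, $\rho_i(u_+)-\rho_i(u_-)\le C\ln L/\sqrt j=o(1)$. Since $\sqrt j\,u_-/h\to1$, we also have $\rho_i(u_-)\ge h_0/6$.

A point has another point within $J$-distance $\rho_i(u_-)$ with probability at most $1/L$. By lemma 2, applied to $J$, at most a $2/L$ fraction of the points do. All distances are at most $\sqrt L$, so these points contribute $o(1)$.

For the remaining unflipped points put $\rho=\rho_i(u_-)$. Then (1), with $u=u_+$, gives
$$M_i-H_i\le\sqrt{\psi(x_i)^2+\rho^2}-\rho+o(1)\le\frac{\sqrt k}{\sqrt k+h_0/6}\,\psi(x_i)+o(1).$$
Since $\bar\psi\to\mathbb E\psi>0$, we get $D(F)\ge c$. This proves all three claims in this case. From now on $j=0$ or $h\le h_0$.

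*Step 2: the nearest miss.* For $j\ge1$ apply (1) with
$$s=h/L,\qquad u=m^{-1/(k+j)}L^{(k+4)/j}. \tag{3}$$
Then $\sqrt j\,u\le hL^{(k+4)/j}\le\tau$, where $\tau:=2h^{0.9}\le1$. Indeed, $h\le e^{-\sqrt L/2}$ when $j\le\sqrt L$, and $L^{(k+4)/j}\le2$ otherwise. Hence unflipped points satisfy
$$M_i\le\psi_I(x_i)+\varepsilon_i,\qquad\varepsilon_i=h/L+\min\big(\tau,\tau^2/\psi_I(x_i)\big).$$
For $j=0$ the same holds with $\varepsilon_i=(L^3/(\kappa m))^{1/k}$.

Suppose $I\ne R$. By (A3), with positive probability $x_I$ lies in the projections of both classes, and then $\psi_I(x)=0$. Since $\psi>0$ almost surely, $\mathbb E\psi_I<\mathbb E\psi$. There are finitely many sets $I$, so (i) follows when $h_0$ is small.

*Step 3: the nearest hit.* Let $F\supsetneq R$, so that $h=h_d\ge m^{-1/2}$. By (A2) and the Dvoretzky-Kiefer-Wolfowitz inequality, w.h.p. the fraction of points with $\psi\le t$ is at most $t/\kappa+m^{-1/3}$ for all $t$. Splitting at $t=\sqrt\tau$ gives, for small $h_0$,
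$$\bar\varepsilon\le h/L+C\tau^{3/2}\le h/400 .$$

A ball of radius $h/100$ has probability at most $1/(20m)$. So the number of points with an *earlier* point within that distance is stochastically dominated by $\mathrm{Bin}(m,1/20)$. The same holds for *later* points. Thus, except with probability $e^{-cm}$, half of the points have $H_i\ge h/100$. Therefore $\bar H-\bar\varepsilon\ge h/400$, which proves (ii).

*Step 4: the flipped points.* Let $F\supseteq R$. Divide $[0,1]^F$ into $q_d$ equal cubes of diameter at most $\alpha$. Mark a cube if it contains a flipped point of depth at least $3\alpha$.

The first flipped point has this depth w.h.p., and then at least one cube is marked for every $F$. As long as fewer than $q_d/4$ cubes are marked, each further flipped point marks a new one with probability at least $1/2$. So for $K>L^3$, at least $\min(q_d,K)/4$ cubes are marked, except with probability $e^{-K/8}$. For every $K\ge1$, the marked volume is therefore at least
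$$v=\tfrac14\min\big(1,K/(q_dL^3)\big).$$

Condition on the flipped points. By Hoeffding's inequality, at least $(v/2-m^{-1/3})m$ unflipped points lie in marked cubes. Each of them has the same true class as the flipped point that marks its cube, and has depth at least $2\alpha$. Hence it satisfies $M_i\le\alpha\le\psi(x_i)-\alpha$. Steps 2 and 3 give $\bar H-\bar\varepsilon\ge-m^{-c}$, and (iii) follows. □

**Proof (of theorem 3 for $K\le m^{1-\gamma}$):** Let $K=0$. For $F=R$ we have $M_i\ge\psi(x_i)$, so (1) gives $D(R)\le(L^3/(\kappa m))^{1/k}$. By lemma 3, every other set has $D(F)\ge cm^{-1/(k+1)}$. This proves part 1.

Let $K\ge1$, and put $G=L/d^*$ and $B=\ln K+\sqrt L$. Then $\Lambda=\ln B+O(1)$ and $B/\Lambda\le d^*\le B$. Hence $\ln d^*\sim\Lambda$, and also $\ln(1/\alpha)=o(\Lambda)$. The definition of $d^*$ gives
$$\tfrac12\Lambda d^*=\ln K+G,\qquad G\le\sqrt{\Lambda L/2}=o(L),\qquad\tfrac12\Lambda\le(1-\gamma+o(1))G. \tag{4}$$
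The last relation follows by dividing the first by $d^*=L/G$.

Fix $\delta\in(0,1)$ and $0<\eta<\min(\delta,\gamma)$. Let $d_0=\lceil(1+\eta)d^*\rceil$ and $F_0=\{1,\dots,d_0\}$. By (4),
$$\ln h_{d_0}=\frac\Lambda2-\frac G{1+\eta}+o(G),\qquad m^{-o(1)}=e^{-G}\le h_{d_0}\le e^{-cG}. \tag{5}$$

We first bound $D(F_0)$. Here $L^{(k+4)/j}\to1$, so (1) and (3) give $H_i\le3h_{d_0}$ for unflipped points. Such a point has $M_i\ge\psi(x_i)$ unless a flipped point lies within distance $\sqrt k$. That event has probability at most
$$K\big(5\sqrt{k/d_0}\big)^{d_0}=\exp\big(-G-(\eta+o(1))\Lambda d^*/2\big)=o(h_{d_0}).$$
The flipped points contribute at most $KL/m=o(h_{d_0})$. By Markov's inequality, w.h.p. $D(F_0)\le Ch_{d_0}\to0$. Together with lemma 3(i), this proves part 3.

Now let $F\supseteq R$. If $d\ge(1+\delta)d^*$, then $h_d/h_{d_0}\ge e^{cG}\to\infty$. So $D(F)>D(F_0)$ by lemma 3(ii).

If $d\le(1-\delta)d^*$, then $\ln q_d\le(1-\delta+o(1))\Lambda d^*/2$. By (4) and (5),
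$$\ln\frac{\alpha K}{q_dL^3}\ge-G+(\delta-o(1))\frac{\Lambda d^*}2,\qquad\ln h_{d_0}\le-G+(\eta+o(1))\frac{\Lambda d^*}2 .$$
Also $\alpha/h_{d_0}\to\infty$. So $D(F)>D(F_0)$ by lemma 3(iii). Since $\delta$ was arbitrary, part 2 follows. □

### A.3. Many Wrong Labels

Put $\ell=\ln(m/K)$. Every subsequence has a further subsequence along which $\ell/L$ is bounded away from zero or tends to zero. It therefore remains to treat $\ell\to\infty$ with $\ell=o(L)$. In this case $K\ge m^{0.9}$ and $d^*\sim2L/\ln\ell$.

**Lemma 4** *For every $i$ and $1\le d\le b$,*
$$\mathbb E|M_i-H_i|\le C\ell K^{-1/d}/\sqrt d. \tag{6}$$
*If $j\ge3$, there are nonnegative random variables $Y_1,Y_2$ such that*
$$h_j|M_i-H_i|\le Y_1+Y_2,\qquad\mathbb EY_1^2\le C,\qquad\mathbb EY_2\le Cm^{-2/j}. \tag{7}$$

**Proof:** Measure distances in a set of $n\le b$ coordinates. Let $r\le r'$ be the distances from $x_i$ to the nearest other points of the two labels. Let $P\le P'$ be the probabilities of the corresponding balls. Always $\Pr[P\le v]\le mv$, so $\mathbb E\ln P\ge-\ln(em)$.

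Suppose that $\Pr[P'>v]\le2e^{-\lambda v}$ for all $v$, where $m^{0.9}/2\le\lambda\le m$. Then $P'\le2^{-n}$ except with probability $e^{-\sqrt m}$. Lemma 1 and Jensen's inequality give
$$\mathbb E(r'-r)\le2\sqrt n\Big((2/\lambda)^{1/n}-(em)^{-1/n}\Big)+\sqrt n\,e^{-\sqrt m}\le\frac{C\lambda^{-1/n}}{\sqrt n}\ln\frac{2em}\lambda. \tag{8}$$
In the coordinates $F$, inequality (2) allows $\lambda=K-1$. This proves (6).

The coordinates $J$ are independent of the labels, and each class has volume at least $\kappa$. So in these coordinates we may take $\lambda=\kappa m/3$. Both $H_i$ and $M_i$ lie in $[r,\sqrt{k+r'^2}]$, and therefore
$$|M_i-H_i|\le k/(2r)+(r'-r).$$
Let $Y_1$ and $Y_2$ be $h_j$ times these two terms. The bound on $Y_2$ is (8). The bound on $Y_1$ follows from $r\ge\sqrt j\,P^{1/j}/5$ and $\mathbb EP^{-2/j}\le3m^{2/j}$. □

**Proof (of theorem 3, remaining case):** By (2), all $H_i$ and $M_i$ are at most $r_d$, except with probability $e^{-m^c}$. Apply lemma 2 to $z_i=\min(M_i,r_d)-\min(H_i,r_d)$. It shows that w.h.p. $\bar M-\bar H$ is within $2m^{-1/8}$ of its mean, for all $F$ together. We now compare the means.

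Fix $0<\eta<\delta<1$. Let $j=\lceil(1+\eta)d^*\rceil$, $F_0=\{1,\dots,k+j\}$ and $h=h_j$. Put
$$u=m^{-1/j}=\ell^{-1/(2+2\eta)+o(1)}.$$
Then $u\to0$ and $u^2\ell\to\infty$. Since $L\ge\ell$, also $h^2=ju^2\to\infty$.

Take an unflipped point $x_i$ and write $\sigma(t)=\rho_i((t/m)^{1/j})$. Fix a large constant $\lambda$, and put $\sigma_0=\sigma(1/\lambda)$ and $s=\lambda^{-1/(2k)}$. Lemma 1 gives $h/6\le\sigma_0\le h$, and
$$h\big(\sigma(\lambda)-\sigma_0\big)=O(u^2)\to0,\qquad h\big(\sigma(e^\ell/\lambda)-\sigma_0\big)\ge u^2\ell/6\to\infty .$$
Except with probability $\pi=2/\lambda+e^{-\kappa\sqrt\lambda/2}$, the following three events hold:

- No other point is within $J$-distance $\sigma_0$.
- No flipped point is within $J$-distance $\sigma(e^\ell/\lambda)$.
- Some other unflipped point of the same class is within $R$-distance $s$ and $J$-distance $\sigma(\lambda)$.

On these events $H_i\le\sigma_0+(3s^2+o(1))/h$, while
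$$M_i\ge\min\Big\{\sqrt{\psi(x_i)^2+\sigma_0^2},\ \sigma(e^\ell/\lambda)\Big\}\ge\sigma_0+\frac{\psi(x_i)^2}{3h}.$$
By (7), the exceptional event changes $h\,\mathbb E(M_i-H_i)$ by at most $C\sqrt\pi+o(1)$. Letting $m\to\infty$ and then $\lambda\to\infty$ gives
$$\liminf h\,\mathbb E(M_i-H_i)\ge\mathbb E\psi^2/3.$$
Again by (7), the flipped points contribute $O(K/(mh))=o(1/h)$ to the average. Hence for $F_0$,
$$\mathbb E(\bar M-\bar H)\ge c/h=L^{-1/2}\,\ell^{1/(2+2\eta)+o(1)}. \tag{9}$$

For a set with $d\ge(1+\delta)d^*$, inequality (7) bounds the mean by
$$C/h_{d-k}\le L^{-1/2}\ell^{1/(2+2\delta)+o(1)}.$$
For $1\le d\le(1-\delta)d^*$ we use (6). The function $K^{-1/d}/\sqrt d$ increases for $d\le2\ln K$, so the mean is at most
$$L^{-1/2}\ell^{1-1/(2-2\delta)+o(1)}\le L^{-1/2}\ell^{(1-\delta)/2+o(1)}.$$
Both bounds are of smaller order than (9), and so is $m^{-1/8}$. Thus w.h.p. $F_0$ beats all these sets, as well as the empty set. □

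### A.4. Generalization and the Size Budget

**Proof (of theorem 4):** With the features $R$, an error at $x$ requires that its nearest neighbor be flipped or be at distance at least $\psi(x)$. By lemma 1 and (A2), this has probability at most
$$K/m+\mathbb Ee^{-cm\psi^k}=K/m+O(m^{-1/k}).$$

If $F\not\supseteq R$, then $\operatorname{er}(F)\ge c$ by (A3). Let $F\supseteq R$ with $2k\le d\le b$, and put $u=m^{-1/d}$. We show that w.h.p., for all such $F$,
$$\operatorname{er}(F)\ge cu-m^{-1/8}. \tag{10}$$
The claim then follows from theorem 3.

First, $\Pr[\psi\le t]\ge ct$ for $t\le1$. To see this, choose two small balls of equal radius, one inside each class. Every segment joining corresponding points of the balls meets $\Omega_+\cap\Omega_-$, where $\psi=0$. Since $\psi$ is 1-Lipschitz, Fubini's theorem gives the bound.

Fix a test point with $\psi(x)\le u/20$, and let $r$ be the distance to its second nearest neighbor. With probability at least $c$, the ball of radius $r$ has probability between $1/m$ and $2/m$. In that case $\sqrt d\,u/5\le r\le\min(2\sqrt d\,u,r_d)$.

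Given $r$, the nearest neighbor is uniform in the part of this ball inside the cube. Let $V(t)$ be the probability of the $J$-ball of radius $t$ around $x$. The relevant part $x_R+z$ of the neighbor then has density on $[0,1]^k$ proportional to
$$f(z)=V\big(\sqrt{r^2-\|z\|^2}\big)\big/V(r),\qquad\|z\|\le r.$$
Here $V(r)^{1/j}\le5r/\sqrt j\le1/2$. So concavity and lemma 1 give, for $t\le r$,
$$\frac tr\le\Big(\frac{V(t)}{V(r)}\Big)^{1/j}\le1-\frac{r-t}{10r}.$$
Hence $f(z)\ge3/4$ for $\|z\|\le u/10$, and $f(z)\le e^{-\|z\|^2/(160u^2)}$ everywhere. In particular $\int f\le Cu^k$.

By (A1), the other class occupies volume at least $\kappa(u/20)^k$ within $\|z\|\le u/10$. So the neighbor belongs to the other class with probability at least $c$. Its index is uniform and independent of its position, so it is unflipped with conditional probability at least $1/2$.

Let $Z\le\operatorname{er}(F)$ be the measure of the test points that are misclassified by a neighbor within distance $r_d$. We have shown that $\mathbb EZ\ge cu$. Replacing one sample point changes $Z$ by at most $2m^{-3/4}$. McDiarmid's inequality now gives (10). □

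**Proof (of proposition 1):** Let $x_*$ be the first positive point. Let $F$ consist of the irrelevant features in which $x_*$ lies in $[1/4,3/4]$. Then $|F|\sim N/2$. By Hoeffding's inequality, w.h.p. all squared distances to $x_*$ are $(5/48+o(1))|F|$, and all other squared distances are $(1/6+o(1))|F|$. So $x_*$ is the nearest neighbor of every other point, and
$$\bar M-\bar H=\big(2\operatorname{vol}(\Omega_+)-1+o(1)\big)\Big(\sqrt{1/6}-\sqrt{5/48}\Big)\sqrt{N/2}.$$
Every set $F'$ has $\bar M-\bar H\le\sqrt{|F'|}$, and the claim follows. □

### A.5. A Fixed Number of Features

**Proof (of theorem 1):** By passing to subsequences, we may assume that $K$ is constant or that $K\to\infty$.

Let $K$ be constant, and condition on the flipped points $z_1,\dots,z_K$. By (A1), the unflipped points of class $y$ become dense in $\Omega_y\times[0,1]^{N-k}$. Therefore $2e(F)/m\to\mathbb E\phi_F(x)$, where
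$$\phi_F(x)=\min\Big\{\psi_I(x),\ \min_l\|x-z_l\|_F\Big\}$$
and $l$ ranges over the flipped points with the same true class as $x$. The function $\phi_F$ is nondecreasing in $F$. Almost surely $\psi(z_1)>0$ and the points $(z_l)_R$ are distinct. So for almost every $x$ near $z_1$,
$$\phi_{F'}(x)=\|x-z_1\|_{F'}>\|x-z_1\|_F\ge\phi_F(x).$$
Thus $\mathbb E\phi_{F'}>\mathbb E\phi_F$.

Let $K\to\infty$. By (2) and lemma 1, $\mathbb E\max(H_i,M_i)=O(K^{-1/d})$. Hence $e(F)/m=O_P(K^{-1/d})$ for every nonempty $F$.

Suppose in addition that $F\supseteq R$. By (A1), unflipped points have $\Pr[H_i>r]\le e^{-cmr^d}$, and so
$$\mathbb E\bar H=O\big(m^{-1/d}+(K/m)K^{-1/d}\big)=o(K^{-1/d}).$$
The balls of radius $r=cK^{-1/d}$ around the flipped points cover at most a quarter of the cube, and $\Pr[\psi\le r]\to0$. So w.h.p. half of the points have $M_i\ge r$, and $e(F)/m\ge cK^{-1/d}$.

These two estimates prove the first claim. They also show that $e(R\cup\{k+1\})/e(R)\to\infty$ in probability. For $R$ to maximize the penalized criterion we need both
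$$\lambda\le e(R)/k\qquad\text{and}\qquad\lambda\ge e(R\cup\{k+1\})-e(R).$$
W.h.p. these conditions are incompatible. □

**Proof (of theorem 2):** Put $\omega=m^{-1/N}$, and let $v_N$ be the volume of the unit ball.

*The limit.* This step is a standard nearest neighbor calculation (cf. Penrose & Yukich, 2011; Póczos & Schneider, 2011). Condition on $x_i=x$ having label $y$, where $x$ is an interior continuity point of both densities. Then
$$\Pr[M_i>\omega t]\to\exp\Big(-p_{-y}(x)\,v_Nt^N\big/\textstyle\prod_aw_a\Big),$$
and the same holds for $H_i$ with $p_y$. For two distinct points the balls are eventually disjoint, so the joint limits factor. By lemma 1 these probabilities are at most $e^{-ct^N}$, uniformly in $x$ and $m$.

Hence the means of $\bar M/\omega$ and $\bar H/\omega$ converge and their variances vanish. Each limit is a constant multiple of $(\prod_aw_a)^{1/N}$. Subtracting them gives
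$$A=\frac{\Gamma(1+1/N)}{2v_N^{1/N}}\int(p_+-p_-)\big(p_-^{-1/N}-p_+^{-1/N}\big)\,dx>0 .$$

*The mean update.* Both $\bar M$ and $\bar H$ are monotone in each weight, and their rescaled limits are continuous. So the convergence is uniform on compact sets of positive weights.

Both are also concave in $(w_a^2)_a$, since each distance is a minimum of square roots of linear functions. However ties are broken, the mean of $\Delta_a$ over the sample equals $w_a$ times the difference between the $a$-th coordinates of supergradients of $\bar M$ and $\bar H$. A coordinate of a supergradient lies between the forward and backward difference quotients. Uniform convergence therefore implies that the mean update is
$$\omega\big(g_a(w)+o_P(1)\big),\qquad g_a(w)=\frac{A\,(w_1\cdots w_N)^{1/N}}{N\,w_a}.$$
The update is scale invariant, so this holds uniformly on the cone $W=\{w>0:\max_a w_a\le2\min_a w_a\}$. On this cone $A/(2N)\le g_a\le2A/N$.

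*The trajectory.* By the tail bound, w.h.p. all unweighted hit and miss distances are at most $\omega L/2$. Then $|\Delta_a|\le\omega L/2$ throughout $W$.

Let $\xi_a(t)$ be the sum of the centered updates, stopped at the first exit from $W$. For $\zeta>0$, Azuma's inequality gives
$$\sum_{t\ge1}\Pr\big[|\xi_a(t)|>\zeta(1+\omega t)\big]\le2\sum_{t\ge1}\exp\Big(-\frac{\zeta^2(1+\omega t)}{2\omega L^2}\Big)\to0 .$$
Thus, uniformly up to and including the exit time,
$$w_a(t)=1+\omega\sum_{s<t}g_a(w(s))+o_P(1)\,(1+\omega t). \tag{11}$$
In particular, w.h.p. $w_a(t)\ge c(1+\omega t)$ at all these times.

Suppose $w_a(t)>w_{a'}(t)$, and let $s<t$ be the last time at which $w_a\le w_{a'}$. At the times strictly between $s$ and $t$ we have $g_a\le g_{a'}$. Applying (11) at $s$ and at $t$ gives
$$w_a(t)-w_{a'}(t)\le2\omega A/N+o_P(1)\,(1+\omega t).$$
So all ratios of weights are $1+o_P(1)$, uniformly up to and including the exit time. Hence w.h.p. the trajectory never leaves $W$, and the theorem follows. □
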